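# An elementary proof of inapproximability for sparse weighted voting classifier selection

Claude

*Autonomous unpublished manuscript*

*Keywords:* Machine learning; Computational complexity; Weighted voting classification; Sparsity; Hardness of approximation

**Abstract.** We revisit the problem of choosing a weighted voting classifier when both training errors and nonzero weights are penalized. Goldberg and Eckstein showed that, with $m$ observations and a penalty of $O(m^\delta)$ per nonzero weight, $\delta<1$, it is $\mathcal{NP}$-hard to approximate within $2^{\log^{1-\epsilon}m}$. Their proof depends, through the minimum disagreement halfspace and label cover problems, on probabilistically checkable proofs. We give a short, direct reduction from subset sum. The gap comes from the fact that a small set of integers remains distinct modulo most primes. The reduction yields the larger factor $m^{c(1-\delta)}$, for an absolute constant $c>0$.

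## 1. Introduction

This note concerns the difficulty of finding a voting classifier that is both accurate and sparse. Suppose that $m$ observations have labels $y\in\{-1,1\}^m$, and that the votes of $u$ base classifiers on them form a matrix $H\in\{-1,0,1\}^{m\times u}$ with rows $H_i$. For a given penalty $C=C(m)\geqslant 0$, the *sparse weighted voting classifier* (SWVC) problem is

$$\min_{\lambda\in\mathbb{R}^u_+}\ \sum_{i=1}^m \mathbf{I}(y_iH_i\lambda<1)+C\|\lambda\|_0. \tag{1}$$

Here $\mathbf I(\cdot)$ is $1$ if its argument holds and $0$ otherwise, and $\|\lambda\|_0$ is the number of nonzero weights. Setting $C=0$ and allowing weights of either sign gives the *minimum disagreement halfspace* (MDH) problem.

Goldberg and Eckstein [7, Proposition 3.3] proved that if $C\in O(m^\delta)$, $0\leqslant\delta<1$ and $\epsilon>0$, then (1) has no polynomial-time $2^{\log^{1-\epsilon}m}$-approximation unless $\mathcal P=\mathcal{NP}$. Their argument transfers a gap that is created elsewhere, by a probabilistically checkable proof (PCP) of subconstant error. We create the gap directly, and quote only two classical facts:

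- *Subset sum* is $\mathcal{NP}$-complete [6]. It asks, for nonnegative integers $a_1,\dots,a_n,T$ written in binary, whether $\sum_{i\in I}a_i=T$ for some $I\subseteq\{1,\dots,n\}$.
- The $N$th prime is $O(N\log N)$, by Chebyshev's estimate [10].

Section 2 expresses subset sum as a system of linear inequalities. Section 3 counts how many of them must be violated, and deduces the theorem.

## 2. Linear inequality formulation

Fix a subset sum instance. By appending zeros to the list $a_1,\dots,a_n$, we may assume that $T$ and $\sum_i a_i$ are less than $2^n$, and that $n$ exceeds any prescribed constant.

Let $P$ be the set of the first $N=4n^7$ primes. A prime *separates* a set of integers if they are distinct modulo that prime. We use the standard fingerprinting estimate (compare [11]):

**Lemma 2.1.** *Every set of at most $2n^3$ integers in $[0,2^n)$ is separated by more than $N/2$ of the primes in $P$.*

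**Proof.** The set has fewer than $2n^6$ pairs, and the difference of each pair has fewer than $n$ prime divisors. So fewer than $2n^7=N/2$ primes fail. □

Our system imitates the usual dynamic program for subset sum, modulo each product of two primes. For all $p,q\in P$, not necessarily distinct, it has the real variables

- $x(q,s)$, for $s\in\mathbb Z_q$;
- $f_i(p,q,s)$, for $1\leqslant i\leqslant n$ and $s\in\mathbb Z_{pq}$;
- $g_i(p,q,s)$, for $0\leqslant i\leqslant n$ and $s\in\mathbb Z_{pq}$.

The last argument is always reduced by the appropriate modulus. Informally, $x(q,s)>0$ permits partial sums congruent to $s$ modulo $q$. A positive $f_i$ proposes a residue for the $i$th partial sum, and a positive $g_i$ confirms it after consulting every prime.

The *hard* inequalities are the following, for all $p,q,r\in P$, $1\leqslant i\leqslant n$ and $s\in\mathbb Z_{pq}$:

$$f_i(p,q,s)<x(q,s), \tag{2a}$$

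$$f_i(p,q,s)<\sum_{t\in\{s,\,s-a_i\}\subseteq\mathbb Z_{pq}} g_{i-1}(p,q,t), \tag{2b}$$

$$g_i(p,q,s)<\sum_{\substack{t\in\mathbb Z_{pr}\\ t\equiv s\ (\mathrm{mod}\ \gcd(pq,pr))}} f_i(p,r,t), \tag{2c}$$

$$g_0(p,q,s)<0\quad\text{if } s\neq0, \tag{2d}$$

$$g_n(p,q,T)>0. \tag{2e}$$

The modulus $\gcd(pq,pr)$ is $pq$ when $r=q$, and $p$ otherwise. The *soft* inequalities are

$$x(q,s)<0\qquad(q\in P,\ s\in\mathbb Z_q). \tag{3}$$

All these inequalities are homogeneous, with coefficients in $\{-1,0,1\}$. Since the primes in $P$ are polynomially bounded in $n$, the system can be written down in polynomial time.

## 3. The gap and inapproximability

The proof in [7] starts from the hardness of MDH. This comes from the reduction from label cover by Arora et al. [3] (see also [2]), combined with the PCP-based theorem of Dinur and Safra [5]. Recently, direct algebraic reductions have given polynomial gaps for the closest vector and nearest codeword problems [13,14], and for minimum distance over every field, including $\mathbb R$ [9]. These concern equations rather than classifiers, and recover a witness from power sums or by low-degree testing. Barto and Kozik [4] gave a combinatorial substitute for the PCP theorem, for lists of constant size.

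The closest precedent for our argument is Marx's reduction [12] for the minimum monotone satisfying assignment problem of [1]; see also [8]. Indeed, (2) can be read as a monotone circuit with inputs $x$. Like Marx, we impose one test for each hash function in a family, and analyze a single function that has no collisions. His tests enumerate subsets of the hash range, at a cost exponential in the weight of the witness. Ours follow one partial sum at a time, and have polynomial size.

Several other ingredients are also known. Umans [15] encoded witnesses to obtain a polynomial gap for circuits that accept a monotone set but may use negation. Charging for each permitted value at each position appears in [3,5]. Repeating an inequality to enforce it is standard [2,3], and repeating all observations to absorb the penalty is taken from [7].

We analyze the system in two lemmas.

**Lemma 3.1.** *If the subset sum instance has a solution, then some integer vector satisfies* (2) *and violates at most $nN$ of the inequalities* (3).

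**Proof.** Let $0=\sigma_0,\sigma_1,\dots,\sigma_n=T$ be the partial sums of a solution, so that $\sigma_i-\sigma_{i-1}\in\{0,a_i\}$. Call the following variables *active*: all $g_0(p,q,0)$ and, for $i\geqslant1$, all $x(q,\sigma_i)$, $f_i(p,q,\sigma_i)$ and $g_i(p,q,\sigma_i)$. In each of (2a)–(2c), if the left side is active, then so is some term on the right.

Give $x$ level $0$, $f_i$ level $2i-1$, and $g_i$ level $2i$. Put $B=1+\max P$. Assign to a variable of level $\ell$ the value $B^{4n-\ell}$ if it is active, and $-B^{\ell}$ otherwise.

Consider one of (2a)–(2c), with left side of level $\ell\leqslant 2n$. Its right side has fewer than $B$ terms, all of lower level, so the inactive terms total more than $-B^\ell$. This proves the inequality if the left side is inactive. If it is active, the right side exceeds $B^{4n-\ell+1}-B^\ell\geqslant B^{4n-\ell}$, as required.

Inequalities (2d) and (2e) hold because exactly the active variables are positive. Finally, at most $nN$ of the variables $x(q,s)$ are active. □

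**Lemma 3.2.** *If some real vector satisfies* (2) *and violates fewer than $n^2N/2$ of the inequalities* (3)*, then the subset sum instance has a solution.*

**Proof.** Run the dynamic program over the integers, keeping only the sums that every prime permits. That is, let $S_0=\{0\}$ and, for $1\leqslant i\leqslant n$,

$$D_i=S_{i-1}+\{0,a_i\},\qquad S_i=\{\sigma\in D_i\mid x(q,\sigma)>0\text{ for all }q\in P\}.$$

Every element of $D_i$ is a subset sum of $a_1,\dots,a_i$, so it suffices to show that $T\in S_n$.

Each $S_i$ has fewer than $n^2$ elements. Otherwise, by Lemma 2.1, more than $N/2$ primes $q$ would separate some $n^2$ of them, and each such $q$ would give $n^2$ violations of (3). Hence

$$D=\{T\}\cup D_1\cup\dots\cup D_n$$

has at most $2n^3$ elements. By Lemma 2.1 again, we may fix a prime $p\in P$ that separates $D$. We claim that, for all $i$, $q$ and $s$,

$$g_i(p,q,s)>0\quad\Longrightarrow\quad s\equiv\sigma\pmod{pq}\ \text{ for some }\sigma\in S_i. \tag{4}$$

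For $i=0$, this follows from (2d). Assume (4) for $i-1$, and let $g_i(p,q,s)>0$. For each $r\in P$, inequality (2c) supplies $t_r\equiv s\pmod{\gcd(pq,pr)}$ with $f_i(p,r,t_r)>0$. By (2b) and the induction hypothesis, $t_r\equiv\tau_r\pmod{pr}$ for some $\tau_r\in D_i$. By (2a), $x(r,\tau_r)>0$.

All the $\tau_r$ lie in $D$ and are congruent to $s$ modulo $p$, so they are one and the same integer $\sigma$. Thus $x(r,\sigma)>0$ for every $r$, which means that $\sigma\in S_i$. Taking $r=q$ gives $s\equiv\sigma\pmod{pq}$. This proves (4).

By (2e) and (4), $T$ is congruent modulo $p$ to an element of $S_n$. Both numbers lie in $D$, so they are equal. □

**Proposition 3.3.** *There is an absolute constant $c>0$ with the following property. Let $0\leqslant\delta<1$ and $0\leqslant C\in O(m^\delta)$. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm approximates SWVC within $m^{c(1-\delta)}$, or within $2^{\log^{1-\epsilon}m}$ for any fixed $\epsilon>0$.*

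**Proof.** Collect the variables in a vector $w$. Write the system as $Gw>0$, listing each soft inequality once and each hard inequality $n^2N$ times. The matrix $[\,G\ \ {-G}\,]$ has entries in $\{-1,0,1\}$, and has at most $n^d$ rows and at most $n^d$ columns, for an absolute constant $d$.

Let $H$ consist of

$$k=n^{\lceil(2d+1)/(1-\delta)\rceil}$$

stacked copies of $[\,G\ \ {-G}\,]$, and let every label be $1$. (If both classes are wanted, negate some rows together with their labels.) This takes polynomial time. Since $m\leqslant kn^d$ and $u\leqslant n^d$, for large $n$ we have

$$Cu\leqslant k^\delta n^{2d+1}\leqslant k.$$

For $\lambda=(\lambda^+,\lambda^-)$, the vector $H\lambda$ consists of $k$ copies of $Gw$, where $w=\lambda^+-\lambda^-$.

Suppose the subset sum instance has a solution. Take $w$ from Lemma 3.1, and let $\lambda^+$ and $\lambda^-$ be its positive and negative parts. By integrality, every positive entry of $Gw$ is at least $1$. So the optimum of (1) is at most

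$$knN+Cu\leqslant 2knN.$$

Suppose it has no solution. By Lemma 3.2, every $w$ violates a hard inequality or at least $n^2N/2$ soft ones. In either case $Gw$ has at least $n^2N/2$ nonpositive entries, so the optimum of (1) is at least

$$kn^2N/2.$$

An approximation within any factor below $n/4$ therefore decides subset sum. Now $n\leqslant m\leqslant n^{(3d+2)/(1-\delta)}$. With $c=1/(6d+4)$ and $n$ large, it follows that

$$2^{\log^{1-\epsilon}m}\leqslant m^{c(1-\delta)}\leqslant\sqrt n<n/4. \qquad\square$$

The exponent must shrink at least linearly with $1-\delta$. When $C=m^\delta$, the vector $\lambda=0$ costs $m$ and every other vector costs at least $m^\delta$, so $\lambda=0$ is an $m^{1-\delta}$-approximation.

Although we did not need it, the comparison with MDH in [7, Lemma 3.2] follows from the same stacking. Take an MDH instance with $m$ rows and optimum $z$. Linear programming handles $z=0$, so assume $z\geqslant1$. Keep only a basis of the columns of $H$, which leaves at most $m$ columns and preserves $z$. Stack $k$ copies of $[\,H\ \ {-H}\,]$ and its labels, with $k=O(m^{(1+\delta)/(1-\delta)})$ chosen so that $C(km)\,m\leqslant k$. The SWVC optimum is then at most $kz+k\leqslant2kz$, while each disagreement costs $k$. Hence a $\rho(m)$-approximation for SWVC gives a $2\rho(km)$-approximation for MDH.

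## 4. Conclusion

The inapproximability theorem of [7] holds, over its whole range of penalties, by a direct reduction from subset sum. A classifier with few errors permits few partial sums. One prime then separates all the candidate sums, and this forces the modular computations to describe an actual solution. No PCP, label cover instance or earlier inapproximability result is used. The factor obtained is polynomial in $m$, and the case $C=0$ gives the same conclusion for MDH. Our constant $c$ is small, and we have not tried to optimize it.
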